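\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\X}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Rc}{R_{\mathrm{cap}}}
\newcommand{\tier}{\textsc{TierMark}}
\newcommand{\arc}{\textsc{ArcMark}}

\title{\tier: Capacity of Distortion-Free LLM Watermarking\\ without the I.I.D.\ Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-bit watermark hides a message in the output of a large language model (LLM). It is distortion-free if it preserves each next-token distribution on average over the key. Gilani et al.\ found the capacity of such watermarks when the next-token distributions, which the decoder never sees, are i.i.d.\ with a known law. They evaluated it for distributions that are uniform on two tokens. We determine the capacity of every stationary ergodic source, and show that codes designed with no knowledge of the source achieve it. On an arbitrary source, the same codes achieve the i.i.d.\ capacity of the empirical law of the next-token distributions. When the source's memory passes through the visible text, we obtain a single-letter formula and a strong converse. We also evaluate the capacity for geometric distributions on $d$ out of $N$ tokens, for every $d$ and every decay ratio, to within $(d-1)/N$ nats. This gives the worst-case capacity of LLMs whose top token has probability at most $\lambda$, for every $\lambda\ge 1/2$, to within $1/N$. The matching scheme, \tier, turns each such LLM into the same memoryless channel and decodes $n$ tokens in $O(n\log n)$ operations.
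\end{abstract}

\section{Introduction}

A \emph{multi-bit watermark} lets the holder of a key read a message, such as a user or model identifier, from generated text. It is \emph{distortion-free} if each token follows the LLM's own prediction once the key is averaged out. The decoder typically has neither the prompt nor the model, so it does not know those predictions.

In their work on \arc, Gilani et al.~\cite{arcmark} model the next-token distribution $Q_t$ as a channel state that is revealed causally to the watermarker alone. Their main theorem says that if the $Q_t$ are i.i.d.\ with law $P$, then the capacity is
\begin{equation}\label{eq:C}
C(P)=\sup I(W;X),
\end{equation}
where $W$ is independent of $Q\sim P$, the token $X$ is a function of $(W,Q)$, and $\Pr(X=x\mid Q=q)=q(x)$. Their code is built for $P$. They compute $C(P)$, and prove \arc{} optimal, when $Q$ is uniform on a random pair of tokens, and they leave other laws open. An LLM's predictions, however, depend on the text so far, have an unknown law, and are rarely uniform. We therefore ask:
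\begin{enumerate}[label=\textbf{Q\arabic*)},leftmargin=*]
\item What is the capacity when the predictions have memory, and can it be reached without knowing their law?
\item What is its value for non-uniform predictions, and which sampler attains it?
\end{enumerate}

For the first question, we use the fact that a distortion-free watermarker cannot influence the law of the text or of the predictions. We can condition on both and treat them as a fixed input to an online learning algorithm. For the second, we prove a converse by attaching artificial random labels to the candidate tokens. Selecting one of $d$ candidates creates a limited amount of divergence. Favoring the likelier candidates spends a computable part of it on the labels, and only the rest can carry the message.

Our contributions are the following.
\begin{itemize}[leftmargin=*]
\item We find the capacity of every stationary ergodic source and achieve it universally. The same codes have a guarantee on every source (Theorem~\ref{thm:main}).
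\item For text-driven sources we give a single-letter formula with a strong converse (Corollary~\ref{cor:text}). The capacity theorem of \cite{arcmark} is its memoryless case.
\item We evaluate \eqref{eq:C} for all geometric top-$d$ distributions, up to $(d-1)/N$, and give an efficiently decodable scheme that matches it (Theorem~\ref{thm:geo}). The law treated in \cite{arcmark} is one point of this two-parameter family.
\item We obtain the large-vocabulary worst-case capacity when the top probability is at most $\lambda\ge1/2$ at every step (Corollary~\ref{cor:lambda}), and when it is at most any given $\lambda$ on average (Theorem~\ref{thm:avg}).
\end{itemize}

\subsection{Related Work}

\textbf{Capacity of Multi-bit Watermarks.} The closest work is \cite{arcmark}. We take from it the model, the use of shifts on a circle, and the use of optimal transport, which it adapts from \cite{heavywater}. Later work considers non-causal access to the predictions \cite{covert}, per-key distortion constraints \cite{simplemark}, and practical feedback codes without a claim of optimality \cite{bam}. If the law of the text is available for decoding, the limit is the entropy rate \cite{he25,he26,forensics}. Ryabko and Ryabko \cite{ryabko} approach the entropy of an unknown memoryless covertext by rearranging whole blocks. None of these gives the capacity for hidden, causally revealed predictions with memory.

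\textbf{Zero-bit Watermarks.} A bound on the top probability is the standard model of low-entropy text \cite{pivot,long,heavywater}. Those papers optimize the detector for a given sampler, a one-token test, or a score gap. We optimize the communication rate over all distortion-free schemes. Giving each token its own uniform key is due to Aaronson \cite{aaronson}, and our tiers can be viewed as nested green lists \cite{kgw}.

\textbf{Universal Communication.} Lomnitz and Feder \cite{lf1,lf2} combine feedback with online prediction to achieve the capacity of a time-averaged channel, and they extend this to blocks. Our universal code follows their idea. Here the objects being learned are distortion-free samplers, and the states may depend on all earlier outputs.

\textbf{Functional Representations.} Formula \eqref{eq:C} equals $H(X|Q)$ minus the excess functional information of Li and El Gamal \cite{sfrl}. Li studies uniform distributions on random subsets \cite{li26} and the decomposition into uniform layers \cite{layered} that we use in Appendix~\ref{app:avg}. The constant $\ln d-1+1/d$ is familiar from best-of-$d$ sampling \cite{bon}. We therefore regard the value of \eqref{eq:C} for flat distributions as essentially known. The new part of Theorem~\ref{thm:geo} concerns unequal probabilities.

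\section{Problem Statement}

\paragraph{Notation.} Information is measured in nats. The vocabulary is $\X=[1:N]$, and $\Delta$ is its probability simplex. We write $X_s^t=(X_s,\dots,X_t)$ and $X^t=X_1^t$. Total variation distance is $\|\cdot\|$, relative entropy is $D$, and binary entropy is $h_b$.

At time $t$ the LLM produces a prediction $Q_t\in\Delta$, and then a token $X_t$ is chosen. Put $Z_t=(Q_t,X_t)$. A \emph{source} is any sequence of kernels that draws $Q_t$ given $Z^{t-1}$. It may thus have hidden randomness, such as a prompt, and unbounded memory. Let $\PP$ be the law of $(Z_t)$ without a watermark, that is, when $X_t\sim Q_t$.

A \emph{code} of length $n$ and rate $R$ has a uniform message $M\in\{0,1\}^k$, where $k=\lceil nR/\ln2\rceil$. The two parties share side information $S_1,\dots,S_n$, independent of each other and of $M$. The source sees neither $M$ nor $S^n$. The watermarker draws $X_t$ from a kernel $\kappa_t(\cdot\mid M,S^t,Z^{t-1},Q_t)$ satisfying
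\begin{equation}\label{eq:df}
\E_{S_t}\big[\kappa_t(x\mid m,s^{t-1},S_t,z^{t-1},q)\big]=q(x)\qquad\text{for all }x,m,s^{t-1},z^{t-1},q.
\end{equation}
This is the constraint of \cite{arcmark} with the past written out. The decoder computes $\hat M$ from $(X^n,S^n)$, and $P_e=\Pr(\hat M\ne M)$.

\section{\tier: A Watermark with Source-Independent Noise}\label{sec:tier}

Fix $2\le d\le N$, a ratio $\rho\in(0,1]$, and a prime $r$. The \emph{geometric profile} is
\begin{equation}\label{eq:p}
p_i=\frac{\rho^{i-1}}{1+\rho+\dots+\rho^{d-1}},\qquad i\in[1:d].
\end{equation}
It results from top-$d$ sampling with equally spaced logits, at any temperature. Write $q\prec p$ if, for each $j\le d$, the $j$ largest entries of $q$ sum to at most $p_1+\dots+p_j$. \tier{} applies whenever $Q_t\prec p$, and it has three stages.

\paragraph{Message encoding:} An error-correcting code maps $M$ to $c^n\in\mathbb Z_r^n$. The side information $S_t=(S_t(x))_{x\in\X}$ consists of independent uniform points of $[0,1)$. Set $U_t(x)=S_t(x)-c_t/r \bmod 1$.

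\paragraph{Message embedding:} Privately draw a list $(y_1,\dots,y_d)$ of distinct tokens such that $\sum_i p_i\Pr(y_i=x)=Q_t(x)$ for all $x$. This is possible because, after sorting, any $q\prec p$ is the mean outcome of at most $N-1$ independent random swaps of two coordinates of $p$, padded with zeros \cite[Lemma 2.B.1]{moa}. For $\rho<1$, the \emph{tier} of $x$ is the integer $j\ge0$ with $\rho^{j+1}\le U_t(x)<\rho^j$. Output the listed token of smallest tier, breaking ties in favor of the earliest position. For $\rho=1$, output the listed token with the largest $U_t$.

\paragraph{Message decoding:} Compute $\hat c_t=\lfloor rS_t(X_t)\rfloor$ and apply the decoder of the error-correcting code to $\hat c^{\,n}$.

\medskip
We now develop the general capacity theory. Theorem~\ref{thm:geo} then shows that \tier{} is optimal for its class as $N\to\infty$.

\section{Capacity of Multi-bit Watermarking}

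A rate $R$ is \emph{achievable} for a source if some sequence of rate-$R$ codes has $P_e\to0$ as $n\to\infty$. It is achievable for a class of sources if one sequence does so for every member. In either case the \emph{capacity} $\Rc$ is the supremum of the achievable rates.

\textbf{Assumptions.} A source is \emph{stationary ergodic} if $(Z_t)$ is stationary and ergodic under $\PP$. We then extend $(Z_t)$ to all $t\in\mathbb Z$. Such a source is \emph{text-driven} if the conditional law of $Q_t$ given $Z_{<t}$ is a function $\Pi_t=\Pi(X_{<t})$ of the earlier tokens alone.

Let $W_1,W_2,\dots$ be independent and uniform on $[0,1)$. A \emph{sampler} of length $L$ is a sequence of kernels $\sigma_t(x\mid w^t,z^{t-1},q)$, $t\le L$, with $\int\sigma_t\dd w_t=q(x)$. Run it against the source by drawing $X_t\sim\sigma_t(\cdot\mid W^t,Z^{t-1},Q_t)$, and define
\[
C_L=\sup_\sigma I(W^L;X^L).
\]
Keys in other standard Borel spaces give the same value, since they are functions of uniform keys. Appending the sampler's private randomness to $W_1$ shows that $C_1=C(P)$ when $Q_1\sim P$. Finally, let $\hat P_n=\frac1n\sum_{t\le n}\delta_{Q_t}$ be the empirical law of the predictions. Our main theorem is proved in Appendix~\ref{app:main}.

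\begin{theorem}\label{thm:main}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item Every stationary ergodic source has capacity
\[
\Rc=\lim_{L\to\infty}\frac{C_L}{L}=\sup_{L\ge1}\frac{C_L}{L}.
\]
\item For each $R>0$ there is a sequence of rate-$R$ codes, depending only on $N$ and $R$, with $P_e\to0$ on every stationary ergodic source whose capacity exceeds $R$.
\item For each $\epsilon>0$, the same codes satisfy, on every source,
\[
P_e\le\PP\big(C(\hat P_n)<R+\epsilon\big)+\delta_n,
\]
where $\delta_n\to0$ does not depend on the source.
\end{enumerate}
\end{theorem}

The function $C$ is continuous (Claim~\ref{cl:cont}). Part (c) therefore shows that the i.i.d.\ source is the hardest among all sources with $\hat P_n\to P$, stationary or not. For text-driven sources the limit in (a) can be evaluated, as we show in Appendix~\ref{app:text}.

\begin{corollary}\label{cor:text}
A text-driven source has capacity $\Rc=\E\,C(\Pi_0)$. At any larger rate, every sequence of codes has $P_e\to1$.
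\end{corollary}

If $\Pi$ is constant, this is \cite[Theorem 4.1]{arcmark} together with a strong converse. If the earlier text determines $Q_t$, then $\Pi_0$ is a point mass and the formula is the entropy rate $\E H(Q_0)$. By Theorem~\ref{thm:main}(b), the decoder needs no model to reach it.

Next we evaluate $C$. For a probability vector $p=(p_1,\dots,p_d)$, let $P_p$ be the law of the distribution that places $p_1,\dots,p_d$ on a uniformly random list of $d$ distinct tokens. Define
\begin{gather*}
b_p(a)=\sum_{i=1}^d p_i\,d\binom{d-1}{i-1}a^{i-1}(1-a)^{d-i},\qquad a\in[0,1],\\
\Gamma(d,\rho)=\ln\frac{1-\rho^d}{1-\rho}+\frac{(d-1)\rho^d\ln\rho}{1-\rho^d}\quad(\rho<1),\qquad \Gamma(d,1)=\ln d-1+\frac1d .
\end{gather*}
The next theorem is proved in Appendix~\ref{app:geo}.

\begin{theorem}\label{thm:geo}
Let $2\le d\le N$.
\begin{enumerate}[label=(\alph*)]
\item Every probability vector $p$ of length $d$ satisfies
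\[
C(P_p)\le\Gamma(d,1)-\int_0^1b_p\ln b_p+\frac{d-1}N .
\]
\item Let $p$ be the geometric profile \eqref{eq:p} and let $R<\Gamma(d,\rho)$. With a suitable prime $r$ and rate-$R$ codes, \tier{} has $P_e\to0$ uniformly over all sources with $Q_t\prec p$ for all $t$. When $n$ is a power of two, decoding takes $O(n\log n)$ operations.
\item For this profile, both $C(P_p)$ and the capacity of the class in (b) lie in the interval
\[
\Big[\Gamma(d,\rho),\ \Gamma(d,\rho)+\frac{d-1}N\Big].
\]
\end{enumerate}
\end{theorem}

For $d=50$ and $N=10^5$, this interval is shorter than $0.001$ bits. Now take $d=2$ and $\rho=(1-\lambda)/\lambda$. Then $p=(\lambda,1-\lambda)$, and $q\prec p$ says only that $\max_xq(x)\le\lambda$. Substituting in $\Gamma$ gives the following.

\begin{corollary}\label{cor:lambda}
Let $1/2\le\lambda<1$. The class of all sources with $\max_xQ_t(x)\le\lambda$ for all $t$ has capacity between $\Gamma_\lambda$ and $\Gamma_\lambda+1/N$, where
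\[
\Gamma_\lambda=\frac{(1-\lambda)^2\ln(1-\lambda)-\lambda^2\ln\lambda}{2\lambda-1}\quad\Big(\lambda>\frac12\Big),\qquad\Gamma_{1/2}=\ln2-\frac12 .
\]
\end{corollary}

The value $\Gamma_{1/2}\approx0.2787$ bits is the large-vocabulary limit found in \cite{arcmark} for one i.i.d.\ source. The corollary guarantees it for every LLM whose top probability stays at most $1/2$. At $\lambda=0.9$ the value is about $0.112$ bits.

Real text also contains nearly forced tokens, so it is natural to constrain only an average. For $\lambda\in(0,1)$, put $d=\lfloor1/\lambda\rfloor$ and define $\theta\in[0,1)$ by $\frac{1-\theta}d+\frac\theta{d+1}=\lambda$. Let
\[
f_\lambda(u)=(1-\theta)\,d\,u^{d-1}+\theta(d+1)u^d,\qquad F(\lambda)=\int_0^1f_\lambda\ln f_\lambda .
\]

\begin{theorem}\label{thm:avg}
Consider the class of sources with $\limsup_n\frac1n\sum_{t\le n}\max_xQ_t(x)\le\lambda$ almost surely. Its capacity is at least $F(\lambda)$ for every $N>d$, and it tends to $F(\lambda)$ as $N\to\infty$.
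\end{theorem}

The proof is in Appendix~\ref{app:avg}. As $\lambda\to1$ we have $\Gamma_\lambda\sim1-\lambda$, whereas $F(\lambda)\sim\frac23(1-\lambda)^2$. A little randomness at every position is thus worth much more than the same amount at a few positions unknown to the decoder.

\section{Conclusion}

The capacity theory of distortion-free watermarking needs neither independent predictions nor a known law. The i.i.d.\ formula remains useful as a guarantee for arbitrary sources and as the building block of the text-driven formula. For geometric profiles on a large vocabulary, rounding keys into tiers and breaking ties toward likelier tokens is optimal.

\textbf{Limitations.} The formula in Theorem~\ref{thm:main}(a) is multi-letter, and we prove the strong converse only for text-driven sources. The universal code decodes by exhaustive search and may need very long texts. For general profiles we do not determine $C(P_p)$. We assume ideal keys and unedited text, and we report no experiments.

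\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Almost every path $z^L$ has $q_t(x_t)>0$ for all $t$. For such a path and a sampler $\sigma$, put
\[
B_\sigma(w^L\mid z^L)=\prod_{t=1}^L\frac{\sigma_t(x_t\mid w^t,z^{t-1},q_t)}{q_t(x_t)} .
\]
Integrating out $w_L,\dots,w_1$ in this order shows that $B_\sigma(\cdot\mid z^L)$ is a probability density. Multiplying the kernels of the source and the sampler shows that
\begin{equation}\label{eq:back}
(Z^L,W^L)\ \sim\ \PP(\mathrm dz^L)\,B_\sigma(w^L\mid z^L)\dd w^L .
\end{equation}
So $Z^L$ keeps its unwatermarked law, and the law of the keys given $Z^L$ does not depend on the source. By \eqref{eq:df}, a code with its message fixed is a sampler with keys $S_t$, so the same applies to it.

\emph{Converse:} By \eqref{eq:back}, $X^n$ is independent of $M$. Hence
\[
I(M;X^n,S^n)=I(M;X^n\mid S^n)\le I(M,S^n;X^n)=I(S^n;X^n\mid M)\le C_n .
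\]
Fano's inequality gives $(1-P_e)nR\le C_n+\ln2$. Therefore
\begin{equation}\label{eq:conv}
\Rc\le\liminf_n C_n/n .
\end{equation}

\emph{Achievability:} We first build a countable list of strategies that is rich enough for every source. We then let the watermarker learn which one to use.

\begin{claim}\label{cl:cont}
$C(P)$ is continuous under weak convergence of $P$.
\end{claim}
\begin{proof}
Suppose that $Q\sim P$ and $Q'\sim P'$ are coupled with $\E\|Q-Q'\|\le\delta\le1/2$. From a length-one sampler $\sigma$, build another as follows. Given $Q'$, draw $Q$ from the coupling and draw $X\sim\sigma(\cdot\mid W,Q)$. Then move $X$ to $X'$ by a maximal coupling of the distributions $Q$ and $Q'$. The new sampler is valid, and $\Pr(X\ne X')\le\delta$. By Fano's inequality,
\[
I(W;X)\le I(W;X')+H(X\mid X')\le I(W;X')+h_b(\delta)+\delta\ln N .
\]
By symmetry, $|C(P)-C(P')|\le h_b(\delta)+\delta\ln N$. Since $\Delta$ is compact, weak convergence provides couplings with $\delta\to0$.
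\end{proof}

A \emph{score} of length $L$ is a bounded function $g(w^L,x^L)$ with $\int e^{g(w^L,x^L)}\dd w^L\le1$ for every $x^L$. A \emph{rule} is a sampler $\sigma$ together with a score $g$ of the same length. Its \emph{value} on a path is
\[
v(z^L)=\int g(w^L,x^L)\,B_\sigma(w^L\mid z^L)\dd w^L .
\]
By \eqref{eq:back}, $\E v(Z^L)=\E g(W^L,X^L)$. For $L=1$ we also write $\bar v(q)=\sum_xq(x)v(q,x)$.

\begin{claim}\label{cl:list}
There is a list of rules $(\sigma^j,g_j)_{j\ge1}$, with lengths $L_j$ and values $v_j$, that depends only on $N$ and has the following properties.
\begin{enumerate}[label=(\roman*)]
\item For every source and every $L$, $\sup_{j:L_j=L}\E v_j(Z^L)\ge C_L$.
\item For every $\epsilon>0$, some finite set $\mathcal J_\epsilon$ of length-one rules satisfies $\max_{j\in\mathcal J_\epsilon}\int\bar v_j\dd P\ge C(P)-\epsilon$ for all $P$.
\end{enumerate}
\end{claim}
\begin{proof}
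Let $\mathcal G_L$ be the countable set of rational-valued scores that are constant in $w^L$ on the cells of some dyadic grid. For any source and any sampler,
\begin{equation}\label{eq:dv}
\sup_{g\in\mathcal G_L}\E g(W^L,X^L)\ge I(W^L;X^L).
\end{equation}
To see this, average the conditional density of $W^L$ given $X^L$ over the cells of a grid, and call the result $f$. Take $f=1$ on token strings of probability zero. Then $\E\ln f$ is the mutual information between $X^L$ and the cell of $W^L$, which tends to $I(W^L;X^L)$ as the grid is refined. For $0<\eta<1$, the function $\ln((1-\eta)f+\eta)$ is a score with mean at least $\E\ln f+\ln(1-\eta)$. Rounding it down to nearby rationals proves \eqref{eq:dv}.

(i) Consider the countably many rational-valued kernels $\tau_t(x\mid w^t,z^{t-1},q_t)$ that are constant in $(w^t,q^t)$ on the cells of some dyadic grid. Repair such a kernel by passing its output through the maximal coupling from $\bar\tau_t=\int\tau_t\dd w_t$ to $q_t$. The repaired kernel $\tilde\tau_t$ satisfies $\int\tilde\tau_t\dd w_t=q_t$. For every $L$, put in the list each repaired sampler $(\tilde\tau_1,\dots,\tilde\tau_L)$, paired with each $g\in\mathcal G_L$.

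Now fix a source and a sampler $\sigma$. We have
\[
\int\|\tilde\tau_t-\tau_t\|\dd w_t\le\|\bar\tau_t-q_t\|\le\int\|\tau_t-\sigma_t\|\dd w_t .
\]
Couple the runs of $\sigma$ and $\tilde\tau$ until their first disagreement. Their laws of $(Z^L,W^L)$ then differ in total variation by at most
\[
\sum_{t\le L}\E_\sigma\|\tilde\tau_t-\sigma_t\|\le2\sum_{t\le L}\E_\sigma\|\tau_t-\sigma_t\| .
\]
Here we used that $W_t$ is independent of the other arguments of $\sigma_t$. By martingale convergence, dyadic step functions are dense in $L^1$ of any Borel probability measure. So the right side can be made arbitrarily small. Choosing first $\sigma$, then a bounded $g$ by \eqref{eq:dv}, and finally $\tau$ proves (i).

(ii) For each $g\in\mathcal G_1$, add to the list the optimal-transport sampler for $g$. Given $q$, it couples the grid cell of $W$ with $X\sim q$ so as to maximize $\E g(W,X)$. This is a finite linear program, and we take its lexicographically first solution. Call its value $\bar v_g(q)$. Maximal coupling gives $|\bar v_g(q)-\bar v_g(q')|\le2\sup|g|\cdot\|q-q'\|$, so $\int\bar v_g\dd P$ is continuous in $P$. By \eqref{eq:dv}, $\sup_g\int\bar v_g\dd P\ge C(P)$. With Claim~\ref{cl:cont}, it follows that the sets $\{P:\int\bar v_g\dd P>C(P)-\epsilon\}$ are open and cover the compact space of laws on $\Delta$. A finite subcover gives $\mathcal J_\epsilon$.
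\end{proof}

\paragraph{The code.} Take $n$ large. Let $S_t$ contain independent uniform variables $V_t\in[0,1)$ and $G_t\in[0,1)^k$, and one further uniform variable for the random choice made below. Set
\[
W_t(m)=V_t+m\cdot G_t\bmod1 .
\]
This is uniform and independent of $G_t$. For $m'\ne m$, the difference $(m'-m)\cdot G_t\bmod 1$ is also uniform. Hence $W^n(m)$ and $W^n(m')$ are independent and uniform on $[0,1)^n$. The watermarker uses the keys $W_t=W_t(M)$.

Let $\ell=\lfloor\sqrt n\rfloor$, and divide the first $\ell^2$ positions into $\ell$ \emph{epochs} of length $\ell$. An \emph{expert} is a pair $e=(j,o)$ in which $j$, $L_j$ and $\sup|g_j|$ are all at most $\ln n$, and $o\in[0:L_j-1]$. The set $\mathcal E$ of experts has size at most $\ln^2n$. Any fixed rule appears in it once $n$ is large.

The \emph{windows} of $e$ in epoch $i$ are the intervals $[t+1:t+L_j]$ that lie in that epoch and have $t\equiv o\pmod{L_j}$. Let $\gamma_{i,e}(w^n,x^n)$ be the sum of $g_j$ over these windows, and let $\nu_{i,e}(z^n)$ be the sum of $v_j$ over them. Both are at most $\ell\ln n$ in absolute value. At the end of epoch $i$, the watermarker can compute $\nu_{i,e}$ for every $e$.

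At the start of epoch $i$, it draws an expert $e_i$ with probabilities
\[
\omega_i(e)\propto\exp\Big(\eta\sum_{i'<i}\nu_{i',e}\Big),\qquad\eta=\frac{\sqrt{8\ln|\mathcal E|/\ell}}{2\ell\ln n}.
\]
It runs that expert's sampler afresh on each of the expert's windows. All other tokens are drawn directly from $Q_t$. This satisfies \eqref{eq:df}. The decoder returns a message $m$ that maximizes $\Lambda(W^n(m),X^n)$, where
\[
\Lambda(w^n,x^n)=\prod_{i=1}^\ell\frac1{|\mathcal E|}\sum_{e\in\mathcal E}\exp\gamma_{i,e}(w^n,x^n).
\]

\paragraph{Error analysis.} The windows of one expert are disjoint, and so are the epochs. Thus $\int\Lambda(w^n,x^n)\dd w^n\le1$ for every $x^n$. Given $M=m$, the keys $W^n(m')$ of any other message are independent of $X^n$. Markov's inequality and a union bound give
\begin{equation}\label{eq:thr}
P_e\le\Pr\big(\ln\Lambda(W^n,X^n)<n(R+\epsilon/2)\big)+2e^{-n\epsilon/2}.
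\end{equation}
Keeping one term in each factor of $\Lambda$ gives $\ln\Lambda\ge\sum_i\gamma_{i,e_i}-\ell\ln|\mathcal E|$. We bound this sum in three steps.

First, condition on $Z^n=z^n$, which fixes every $\omega_i$. As in \eqref{eq:back}, the conditional law of the experts and keys is a product over epochs. Its $i$th factor is $\omega_i(e_i)$ times the densities $B$ of the windows of $e_i$. So the variables $\gamma_{i,e_i}$ are conditionally independent, with means $\sum_e\omega_i(e)\nu_{i,e}$. Their sum has conditional variance at most $\ell^3\ln^2n$. By Chebyshev's inequality, outside an event of probability at most $n^{-1/4}\ln^2n$,
\[
\sum_i\gamma_{i,e_i}\ge\sum_i\sum_e\omega_i(e)\nu_{i,e}-n^{7/8}.
\]

Second, apply the regret bound for exponential weights \cite[Theorem 2.2]{cbl}. For any $\ell$ rounds of payoffs in an interval of length $2\ell\ln n$, and with our $\eta$, it states that
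\[
\sum_i\sum_e\omega_i(e)\nu_{i,e}\ge\max_e\sum_i\nu_{i,e}-2\ell\ln n\,\sqrt{(\ell/2)\ln|\mathcal E|}.
\]

Third, fix a rule $j$ that appears in $\mathcal E$ and average over its $L_j$ offsets. At most $\ell L_j+2\ell$ intervals of length $L_j$ in $[1:n]$ fail to lie in an epoch. Hence
\[
\max_e\sum_i\nu_{i,e}\ge nT_{n,j}-3\ell\ln n,\qquad\text{where}\quad T_{n,j}=\frac1{nL_j}\sum_{t=0}^{n-L_j}v_j\big(Z_{t+1}^{t+L_j}\big).
\]

All of these losses are $o(n)$, and none depends on the source. So \eqref{eq:thr} gives, for every finite set $\mathcal J$ of rules and every $\epsilon>0$,
\begin{equation}\label{eq:master}
P_e\le\PP\Big(\max_{j\in\mathcal J}T_{n,j}<R+\epsilon\Big)+o(1),
\end{equation}
uniformly over sources.

Suppose that the source is stationary ergodic and $R<C_L/L$ for some $L$. By Claim~\ref{cl:list}(i), some rule $j$ of length $L$ has $\E v_j/L>R$. The ergodic theorem gives $T_{n,j}\to\E v_j/L$ almost surely, so $P_e\to0$ by \eqref{eq:master}. Together with \eqref{eq:conv}, this yields $\sup_LC_L/L\le\Rc\le\liminf_nC_n/n$. Parts (a) and (b) follow.

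For (c), apply \eqref{eq:master} with $\mathcal J_{\epsilon/3}$ and $\epsilon/3$. If $C(\hat P_n)\ge R+\epsilon$, then some $j\in\mathcal J_{\epsilon/3}$ has $\frac1n\sum_t\bar v_j(Q_t)\ge R+2\epsilon/3$. For each $j$ in this finite set, the terms $v_j(Z_t)-\bar v_j(Q_t)$ are bounded martingale differences. Their average exceeds $\epsilon/3$ in absolute value with probability $O(1/n)$, uniformly over sources. This proves (c).\qed

\section{Proof of Corollary~\ref{cor:text}}\label{app:text}

\emph{Achievability:} After each prefix $x^{t-1}$, use a length-one sampler with key $W_t$ that is nearly optimal for the law of $Q_t$ given $X^{t-1}=x^{t-1}$. The key $W_t$ is independent of $(X^{t-1},Q_t)$, and $I(W^L;X^L)\ge\sum_tI(W_t;X_t\mid X^{t-1})$. Hence
\[
C_L\ge\sum_{t=1}^L\E\,C\big(P_{Q_t|X^{t-1}}\big).
\]
By stationarity, the $t$th term equals $\E\,C(P_{Q_0|X_{1-t}^{-1}})$. By martingale convergence, these conditional laws converge weakly to $\Pi_0$ almost surely. Claim~\ref{cl:cont} and bounded convergence show that the terms tend to $\E\,C(\Pi_0)$. Theorem~\ref{thm:main}(a) now gives $\Rc\ge\E\,C(\Pi_0)$.

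\emph{Strong converse:} We use the standard change-of-measure argument. Fix a code. Generate $Z_{\le0}$ first, hidden from both parties, and then draw each $Q_t$ from $\Pi_t$. By the factorization \eqref{eq:back}, this leaves the law of $(M,S^n,Z^n)$ unchanged. Let $\mathcal F_{t-1}$ be generated by $(M,S^{t-1},Z_{<t})$, and put
\[
a_t(x)=\int\kappa_t(x\mid M,S^t,Z^{t-1},q)\,\Pi_t(\mathrm dq),\qquad\bar q_t(x)=\int q(x)\,\Pi_t(\mathrm dq),\qquad\imath_t=\ln\frac{a_t(X_t)}{\bar q_t(X_t)} .
\]
The token $X_t$ has law $a_t$ given $(\mathcal F_{t-1},S_t)$, and law $\bar q_t$ given $\mathcal F_{t-1}$. Given $\mathcal F_{t-1}$, the kernel $\kappa_t$ is a length-one sampler with key $S_t$. Therefore $\E[\imath_t\mid\mathcal F_{t-1}]\le C(\Pi_t)$. Since $u\ln^2u\le1$ on $[0,1]$, we also have
\[
\E\,\imath_t^2\le2\E\ln^2a_t(X_t)+2\E\ln^2\bar q_t(X_t)\le4N .
\]
Set $\alpha=n(\E\,C(\Pi_0)+\epsilon)$. Apply Chebyshev's inequality to the martingale $\sum_t(\imath_t-\E[\imath_t\mid\mathcal F_{t-1}])$, and the ergodic theorem to $C(\Pi_t)$. This gives $\Pr(\sum_t\imath_t>\alpha)\to0$, uniformly over codes.

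Define an auxiliary law as follows. Given $(\mathcal F_{t-1},S_t)$, draw $X_t$ from $\bar q_t$. Then draw $Q_t$ from its true conditional law given $(\mathcal F_{t-1},S_t,X_t)$, or arbitrarily if $a_t(X_t)=0$. The true law has density $\exp\sum_t\imath_t$ with respect to the auxiliary one. Since $\bar q_t$ depends only on $X_{<t}$, the auxiliary law makes $X^n$ independent of $(M,S^n)$. Under it, decoding succeeds with probability $2^{-k}$. Consequently
\[
1-P_e\le\Pr\Big(\sum_t\imath_t>\alpha\Big)+e^\alpha2^{-k},
\]
which tends to zero when $R>\E\,C(\Pi_0)+\epsilon$.\qed

\section{Proof of Theorem~\ref{thm:geo}}\label{app:geo}

Let $Y_1,\dots,Y_N$ be a uniformly random ordering of $\X$. Let $A_1,\dots,A_N$ be uniform labels in $[0,1)$, and let $K\in[1:N]$ be random. The ordering, the labels and $K$ are all independent. Write $Y^*=\max_{i\le K}Y_i$, and let $\mu$ be the uniform law on $\X\times[0,1)$.

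\begin{claim}\label{cl:sel}
If a random point $\xi$ is almost surely one of $(Y_1,A_1),\dots,(Y_K,A_K)$, then
\[
D(P_\xi\|\mu)\le\ln N-H(Y^*).
\]
If $K=d\ge2$ is constant, the right side is at most $\Gamma(d,1)+(d-1)/N$.
\end{claim}
\begin{proof}
Since $P_\xi\le N\mu$, the point $\xi$ has a bounded density $f$ with respect to $\mu$. Let $\xi^*$ be the candidate whose token is $Y^*$. Its density is $f^*(y,a)=N\Pr(Y^*=y)$.

Take a set $\mathcal B$ with $\mu(\mathcal B)=s$, and let $s_y$ be the length of its section at the token $y$. Then $\sum_ys_y=Ns$, and
\[
\Pr(\xi\in\mathcal B)\le1-\E\prod_{i\le K}(1-s_{Y_i}).
\]
The expectation is a nonnegative combination of elementary symmetric polynomials in the numbers $1-s_y$. If two of these numbers vary with a fixed sum, it equals a constant plus a nonnegative multiple of their product. Moving the two apart therefore cannot increase it. So, for fixed $s$, it is smallest when at most one $s_y$ lies outside $\{0,1\}$.

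By symmetry, the set $\mathcal B_s=\{(y,a):y+a\ge N+1-Ns\}$ is such a minimizer. It contains a candidate exactly when it contains $\xi^*$. Hence $\int_{\mathcal B}f\dd\mu\le\int_{\mathcal B_s}f^*\dd\mu$. Taking $\mathcal B=\{f>u\}$ gives
\[
\int(f-u)_+\dd\mu\le\int(f^*-u)_+\dd\mu\qquad\text{for all }u\ge0 .
\]
Both densities have mean one, so $f^*$ dominates $f$ in convex order. In particular, $\int f\ln f\dd\mu\le\int f^*\ln f^*\dd\mu=\ln N-H(Y^*)$.

Now let $K=d$. For $y\ge d$,
\begin{equation}\label{eq:max}
N\Pr(Y^*=y)=d\prod_{i=1}^{d-1}\frac{y-i}{N-i}\le d\Big(\frac{y-1}{N-1}\Big)^{d-1}.
\end{equation}
Moreover,
\[
\E\ln\frac{N-1}{Y^*-1}\ge\E\sum_{i=Y^*}^{N-1}\frac1i=\sum_{i=d}^{N-1}\frac1i\,\frac{\binom id}{\binom Nd}=\frac1d\,\frac{\binom{N-1}d}{\binom Nd}=\frac1d-\frac1N .
\]
Combining the two gives $\ln N-H(Y^*)\le\ln d-(d-1)(1/d-1/N)$, as claimed.
\end{proof}

\emph{Part (a):} Generate $Q\sim P_p$ from $(Y_i,A_i)_{i\le d}$ by giving probability $p_i$ to the token with the $i$th smallest label. The resulting list of tokens is uniform and independent of the sorted labels $A_{(1)}<\dots<A_{(d)}$. Apply any length-one sampler to $Q$. Its output $X$ is almost surely in the list. Let $J$ be the position of $X$, so that its label is $A=A_{(J)}$.

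Let $p^w$ be the law of $J$ given $W=w$. The distortion-free constraint gives $\E p^W=p$. The sorted labels are independent of $(W,J)$, and $A_{(i)}$ has density $d\binom{d-1}{i-1}a^{i-1}(1-a)^{d-i}$. So, given $W=w$, the label $A$ has density $b_{p^w}$.

The key is independent of the tokens and labels, so Claim~\ref{cl:sel} applies to $\xi=(X,A)$ given $W=w$, for almost every $w$. Relative entropy from a product measure is at least the sum of the marginal relative entropies. Thus
\[
D\big(P_{X|W=w}\,\big\|\,\mathrm{uniform}(\X)\big)+\int_0^1b_{p^w}\ln b_{p^w}\le D\big(P_{X,A|W=w}\,\big\|\,\mu\big)\le\Gamma(d,1)+\frac{d-1}N .
\]
Now average over $w$. Since $X$ is uniform, the first term averages to $I(W;X)$. Since $b_p$ is linear in $p$, Jensen's inequality shows that the second averages to at least $\int b_p\ln b_p$. This proves (a).

\emph{Part (b):} Condition on the message, the past, $Q_t$ and the list. The variables $U_t(x)$ are then independent and uniform. Suppose first that $\rho<1$, so that a token has tier at least $j$ with probability $\rho^j$. Position $i$ wins with tier $j$ exactly when its tier is $j$, all earlier tiers exceed $j$, and all later tiers are at least $j$. This has probability
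\begin{equation}\label{eq:fact}
\rho^{(j+1)(i-1)}\cdot(1-\rho)\rho^j\cdot\rho^{j(d-i)}=p_i\cdot(1-\rho^d)\rho^{jd}.
\end{equation}
Summing over $j$ shows that position $i$ wins with probability $p_i$. Averaging over the list then gives \eqref{eq:df}.

Given all the tiers, the winner's key is uniform within its tier. Summing \eqref{eq:fact} over $i$ therefore shows that $U_t(X_t)$ has density
\[
f(u)=\frac{1-\rho^d}{1-\rho}\,\rho^{j(d-1)}\qquad\text{for }\rho^{j+1}\le u<\rho^j .
\]
The winning tier has mean $\rho^d/(1-\rho^d)$, so $\int f\ln f=\Gamma(d,\rho)$. For $\rho=1$, the winning position is uniform and $f(u)=d\,u^{d-1}$, which gives the same conclusions.

The density $f$ does not depend on anything we conditioned on. Hence the variables $U_t(X_t)$ are i.i.d.\ and independent of $M$. The decoder sees
\[
\hat c_t=c_t+\lfloor rU_t(X_t)\rfloor\bmod r,
\]
which is the same memoryless additive channel for every source in the class. Uniform inputs achieve its capacity $\int f_r\ln f_r$, where $f_r$ is the average of $f$ over intervals of length $1/r$. Since $f$ is bounded and continuous almost everywhere, this capacity tends to $\Gamma(d,\rho)$ as $r\to\infty$. Choose a prime $r$ for which it exceeds $R$, and apply the channel coding theorem.

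For the complexity claim, use polar codes. On a discrete memoryless channel with a prime input alphabet, they achieve every rate below the uniform-input mutual information. Their length $n$ is a power of two, and encoding and decoding take $O(n\log n)$ operations \cite{polar}.

\emph{Part (c):} The i.i.d.\ source with law $P_p$ belongs to the class and has capacity $C(P_p)$. By (b), the capacity of the class therefore lies between $\Gamma(d,\rho)$ and $C(P_p)$. It remains to evaluate the bound in (a). For $\rho=1$ we have $b_p=1$. For $\rho<1$, the binomial theorem gives
\[
b_p(a)=\frac{d(1-\rho)}{1-\rho^d}\big(1-(1-\rho)a\big)^{d-1}.
\]
Substituting $u=1-(1-\rho)a$,
\begin{align*}
\int_0^1b_p\ln b_p&=\ln\frac{d(1-\rho)}{1-\rho^d}+\frac{d-1}{1-\rho^d}\int_\rho^1d\,u^{d-1}\ln u\dd u\\
&=\ln\frac{d(1-\rho)}{1-\rho^d}-\frac{(d-1)\rho^d\ln\rho}{1-\rho^d}-\frac{d-1}d\\
&=\Gamma(d,1)-\Gamma(d,\rho).
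\end{align*}
So (a) reads $C(P_p)\le\Gamma(d,\rho)+(d-1)/N$.\qed

\section{Proof of Theorem~\ref{thm:avg}}\label{app:avg}

\emph{Achievability:} Let $Q$ have any law $P$, and let the key $W=(U(x))_{x\in\X}$ have independent uniform entries. Given $Q=q$, sort its entries as $q_{(1)}\ge\dots\ge q_{(N)}$ and put $q_{(N+1)}=0$. Draw $K=i$ with probability $i(q_{(i)}-q_{(i+1)})$. Among the $K$ likeliest tokens, output the one with the largest $U$. The token of rank $j$ is output with probability $\sum_{i\ge j}(q_{(i)}-q_{(i+1)})=q_{(j)}$, so this is a valid sampler. Also, $\E[1/K]=\E\max_xQ(x)$.

Given $K$, the variable $U(X)$ has the law of $e^{-T/K}$, where $T$ is a standard exponential variable. Define
\[
\psi(s)=\E\ln f_\lambda(e^{-sT}),\qquad s>0 .
\]
This function is finite and nonincreasing. It is also convex, because $\ln f_\lambda(e^{-sT})$ is the logarithm of a positive combination of exponentials in $s$. Let $\chi$ be the affine function that agrees with $\psi$ at $1/(d+1)$ and $1/d$. Then $\chi$ is nonincreasing, and
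\[
\chi(\lambda)=(1-\theta)\psi\Big(\frac1d\Big)+\theta\,\psi\Big(\frac1{d+1}\Big)=F(\lambda).
\]
Since $1/K$ never lies strictly between $1/(d+1)$ and $1/d$, convexity gives $\psi(1/K)\ge\chi(1/K)$.

For each $x$, the map $w\mapsto f_\lambda(w(x))$ is a probability density on $[0,1]^N$. Nonnegativity of relative entropy therefore yields
\[
C(P)\ge I(W;X)\ge\E\ln f_\lambda(U(X))=\E\,\psi(1/K)\ge\chi\big(\E\max_xQ(x)\big).
\]
Apply this with $P=\hat P_n$. Every source in the class then has $\liminf_nC(\hat P_n)\ge F(\lambda)$ almost surely. By Theorem~\ref{thm:main}(c), every $R<F(\lambda)$ is achievable for the class.

\emph{Converse:} In the notation of Appendix~\ref{app:geo}, let $K$ equal $d$ with probability $1-\theta$ and $d+1$ with probability $\theta$. Let $P$ be the law of the uniform distribution on $\{Y_1,\dots,Y_K\}$. The i.i.d.\ source with law $P$ is in the class, by the law of large numbers.

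For any length-one sampler, apply Claim~\ref{cl:sel} given $W=w$ to the output token and its label. Discarding the label and averaging over $w$ gives
\[
C(P)\le\ln N-H(Y^*)=\frac1N\sum_{y=1}^N\phi\big(N\Pr(Y^*=y)\big),\qquad\phi(u)=u\ln u .
\]
Use the equality in \eqref{eq:max} for each of the two values of $K$; for $K=1$ the product is empty. It shows that $N\Pr(Y^*=y)-f_\lambda(y/N)\to0$ uniformly in $y$ as $N\to\infty$. Hence the right side above tends to $\int_0^1\phi(f_\lambda)=F(\lambda)$.\qed

\end{document}
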